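# Convergence of Invariant Graph Networks: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cai and Wang proved that the linear layers of Invariant Graph Networks (IGNs) are stable, and deduced convergence in two models of sampling from a graphon. We give short proofs of these results for every tensor order.

Stability is the contraction property of conditional expectation. Convergence in the edge weight model then follows from dominated convergence. The hardest result, convergence after edge probability estimation, follows from one variance computation. This argument needs neither the restriction to the subclass IGN-small nor any continuity of the graphon, and it bounds the sampling error by $O(n^{-1/2})$.

The original proof uses the consistency of the estimate on the diagonal, but its printed hypothesis omits this. We show that the statement can fail without it, and determine exactly when it can be dropped.

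## 1 Introduction

Graph neural networks (GNNs) apply one set of weights to graphs of every size. Among the most expressive are the Invariant Graph Networks of Maron et al. (2019), which alternate entrywise activations with permutation equivariant linear maps between tensors.

A basic question is whether the output of a fixed IGN has a limit on growing graphs sampled from a graphon. Cai and Wang (2022), cited below as CW, answer it with three results. They call each of these a main theorem, so we treat all three.

- Their Theorem 1 is the stability of linear layers in the partition-norm. Its proof splits each basis operator into four steps and uses a four-part lemma on slices.
- Their Theorem 2 is convergence in the edge weight continuous model. Its proof uses the moments of uniform spacings.
- Their Theorem 4 is convergence of IGN-small in the edge probability discrete model. Its proof uses stability in two norms, two auxiliary step graphons and five further lemmas.

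**Contributions.** We write every basis operator as a single integral. The first two results then take a few lines each.

For the third, we measure the error by its *largest entrywise second moment*. Each output entry of a discrete basis operator is zero or an average of input entries, so this error is propagated by the triangle inequality alone. The only new error in a layer comes from replacing an integral by a sample mean. The resulting proof is one lemma and an induction. It does not use the stability theorem, step graphons, spacings, the Glivenko–Cantelli theorem or the regularity of hidden layers. It applies to all IGNs and all Borel graphons.

Section 6.2 explains the necessary correction concerning the diagonal. Section 6.4 settles what holds under the uncorrected hypothesis, and is not needed for the three main proofs. We assume no result of CW.

## 2 Related Work

One line of work studies limits of spectral and message passing GNNs. The two sampling models are due to Ruiz et al. (2020) and Keriven et al. (2020). We borrow from the latter the plan of comparing a discrete network with its sampled limit, layer by layer. Cordonnier et al. (2023) use the same plan for general aggregations. Keriven and Viegas (2026) use exchangeability to measure the error at a single node, which is close to our entrywise error. For IGNs they rely on CW, obtain the rate $n^{-1/4}$, and note the restriction to a subclass.

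A second line concerns higher-order networks, and CW is the closest work to ours. Formula (1) below restates their description of the basis, which is related to the pooling and broadcasting of Albooyeh et al. (2019). Herbst and Jegelka (2025) use the same integral form for the operators that neither read nor write diagonals. Their networks form a subclass of IGN-small. Levin et al. (2025) obtain transferability for a modified IGN. Levin and Chandrasekaran (2026) prove $n^{-1/2}$ sampling rates for, among other classes, duplication-invariant polynomials and transformers. We keep the full IGN basis.

Finally, inductions over averaging operators are familiar in probability logic (Keisler, 1985) and in convergence laws for GNNs (Adam-Day et al., 2024). Bounding a variance by counting overlapping index tuples is the classical method of Hoeffding (1948).

## 3 Preliminaries

### 3.1 Notations

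**Tensors.** Let $\Omega$ be $[n]=\{1,\dots,n\}$ or $[0,1]$, with the uniform probability measure. An integral over $[n]^r$ is thus an average. A *$k$-tensor* with $d$ channels is a bounded Borel function $f:\Omega^k\to\mathbb R^d$, where $k\ge0$. Since IGNs read diagonals, we do not identify functions that agree almost everywhere.

We write $\|f\|_\infty$ for the supremum of the absolute value over points and channels, and $\|f\|_{L_2}=(\int|f|^2)^{1/2}$. For an $n\times n$ matrix, $\|\cdot\|_{L_2}$ is the Frobenius norm divided by $n$.

**Graphons.** A graphon is a symmetric Borel function $W:[0,1]^2\to[0,1]$. A signal $X$ is a 1-tensor on $[0,1]$. On either domain, put $\operatorname{Diag}(X)(x,y)=X(x)\mathbf 1_{x=y}$. The continuous network takes the input
$$F=[W,\operatorname{Diag}(X)],$$
where brackets concatenate channels.

**Other conventions.** For a sequence $v$ and an index tuple $\boldsymbol a=(a_1,\dots,a_k)$, let $v_{\boldsymbol a}=(v_{a_1},\dots,v_{a_k})$. For a real random variable $\xi$, let $\|\xi\|_P=(\mathbb E\xi^2)^{1/2}$.

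### 3.2 Invariant Graph Network

The basis operators from $\ell$-tensors to $m$-tensors are indexed by partitions $\gamma$ of $[\ell+m]$. Call $1,\dots,\ell$ the input positions and the rest the output positions. Let $r\le\ell$ be the number of blocks with no output position.

Given $x\in\Omega^m$ and $z\in\Omega^r$, label these $r$ blocks by $z_1,\dots,z_r$. Label every other block by $x_b$, where $\ell+b$ is its smallest output position. Let $\pi(x,z)\in\Omega^\ell$ list the labels of the input positions. Let $\chi(x)=1$ if $x_b=x_{b'}$ whenever $\ell+b$ and $\ell+b'$ share a block, and $\chi(x)=0$ otherwise. Define
$$T_\gamma f(x)=\chi(x)\int_{\Omega^r}f(\pi(x,z))\,dz.\tag{1}$$

These are the operators of CW. The map $\pi$ selects and aligns a slice, the integral averages it, and $\chi$ marks the output slice on which it is replicated. For example, with $\ell=m=3$ the partition $\{\{1,2\},\{3,6\},\{4\},\{5\}\}$ gives $T_\gamma f(x)=\int f(z,z,x_3)\,dz$.

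We use two evident properties of (1):

- $\pi$ only copies coordinates, so $\pi(v_{\boldsymbol a},v_{\boldsymbol b})=v_{\pi(\boldsymbol a,\boldsymbol b)}$.
- $\chi(x)$ depends only on which coordinates of $x$ are equal.

**Definition 1.** In a *linear equivariant layer* $L$, each output channel is a linear combination of the tensors $T_\gamma f_c$, where $f_c$ runs over the input channels, and of bias terms of the form $\chi$. An *IGN* $\Phi$ is a finite composition of such layers and of entrywise 1-Lipschitz activations $\sigma$. The same coefficients define $\Phi_d$ on $[n]$ and $\Phi_c$ on $[0,1]$.

The output may have any order, and an invariant readout is the case $m=0$. Let $\Lambda(L)$ be the largest sum of absolute coefficients in an output channel of $L$, and let $\Lambda=\prod_L\Lambda(L)$. For a fixed architecture, CW's bound on the coefficients bounds $\Lambda$.

Clearly $\|T_\gamma f\|_\infty\le\|f\|_\infty$. Hence every hidden tensor is bounded in terms of $\Phi$ and the supremum norm of the input, independently of $n$. Hidden tensors are Borel by Fubini's theorem.

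## 4 Stability of Linear Layers

The *partition-norm* of a single-channel $k$-tensor $f$ has one component for each partition $\beta$ of $[k]$. This component is the normalized $L_2$ norm of $f$ on the slice where coordinates in the same block of $\beta$ coincide.

Let $Z_1,Z_2,\dots$ be independent and uniform on $\Omega$. The component for $\beta$ equals $\|f(Z_{\boldsymbol a})\|_P$ for any tuple $\boldsymbol a$ whose pattern of equal entries is $\beta$. So the largest component, over all channels $c$, is
$$\|f\|_*=\max_c\max_{\boldsymbol a\in\mathbb N^k}\|f_c(Z_{\boldsymbol a})\|_P .$$

**Theorem 1** (CW, Theorem 1). *On either domain, $\|T_\gamma f\|_*\le\|f\|_*$ for every partition $\gamma$ of $[\ell+m]$. That is, if all components of the partition-norm of $f$ are at most $\epsilon$, the same holds for $T_\gamma f$.*

The reason is that, at a random point, the integral in (1) is a conditional expectation.

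**Proposition 1.** *Every IGN satisfies $\|\Phi(f)-\Phi(g)\|_*\le\Lambda\|f-g\|_*$. The same holds for $\|\cdot\|_\infty$.*

Both proofs are in Appendix A.

## 5 Convergence in the Edge Weight Continuous Model

**Setup.** Let $t_1<\dots<t_n$ be either the grid $t_i=(i-1)/n$, or the first $n$ terms of an i.i.d. uniform sequence, sorted. Put $t_{n+1}=1$, and $q_n(x)=t_i$ for $x\in(t_i,t_{i+1}]$. The induced graphon and signal are
$$W_n(x,y)=W(q_n(x),q_n(y)),\qquad X_n(x)=X(q_n(x)),$$
with value zero if an argument is at most $t_1$. Let $F_n=[W_n,\operatorname{Diag}(X_n)]$.

**Theorem 2** (CW, Theorem 2). *If $W$ and $X$ are continuous, then $\|\Phi_c(F_n)-\Phi_c(F)\|_{L_2}\to0$ for every IGN. For random points the convergence is almost sure, and hence also holds in probability.*

CW assume that $W$ and $X$ are Lipschitz, which is a special case. The proof is in Appendix B.

## 6 Convergence in the Edge Probability Discrete Model

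### 6.1 Setup

Draw $n$ independent uniform points $u_1,\dots,u_n$ in $[0,1]$. They may be listed as drawn or, as in CW, in increasing order. Sample a tensor by $Sf(\boldsymbol i)=f(u_{\boldsymbol i})$.

A random graph is generated with edge probabilities $SW$, and $\widehat W$ is an estimate of this matrix. We allow $\widehat W$ to be any random real $n\times n$ matrix, with arbitrary dependence on the points and the graph. The discrete input and the root mean square error of the output are
$$\widehat F=[\widehat W,\operatorname{Diag}(SX)],\qquad R_n=\|\Phi_d(\widehat F)-S\Phi_c(F)\|_{L_2}.$$
The estimation error in the partition-norm is
$$\varepsilon_n=\|\widehat W-SW\|_*=\max\Big\{\|\widehat W-SW\|_{L_2},\ \Big(\frac1n\sum_{a=1}^n\big(\widehat W_{aa}-W(u_a,u_a)\big)^2\Big)^{1/2}\Big\}.$$

### 6.2 Negative Result

The class IGN-small consists of the networks that commute with grid sampling on step inputs with equal cells. Theorem 4 of CW asserts that $R_n\to0$ in probability for these networks and Lipschitz $W$ and $X$. Its printed hypothesis on the estimate is
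$$\|\widehat W-SW\|_{L_2}\to0\quad\text{in probability}.\tag{2}$$
In bounding the estimation error, their proof equates this norm with the partition-norm. What it uses is therefore $\varepsilon_n\to0$ in probability. Hypothesis (2) alone does not suffice.

**Example 1.** Let $W\equiv\frac12$, $X\equiv0$ and $\widehat W_{ab}=\frac12\mathbf 1_{a\ne b}$. Then $\|\widehat W-SW\|_{L_2}=1/(2\sqrt n)$, so (2) holds. Let $\Phi$ apply the basis operator $Tf(x,y)=f(x,x)$ to the first channel. It only copies entries, so it commutes with grid sampling and lies in IGN-small. But $\Phi_d(\widehat F)\equiv0$ and $\Phi_c(F)\equiv\frac12$, so $R_n=\frac12$ for all $n$.

### 6.3 Convergence of Every IGN

**Theorem 3** (CW, Theorem 4, corrected and extended). *Let $\Phi$ be any IGN, $W$ any graphon and $X$ any signal. For $n\ge2$,*
$$\|R_n\|_P\le C\big(\|\varepsilon_n\|_P+n^{-1/2}\big),$$
*where $C$ depends only on $\Phi$ and $\|X\|_\infty$. Moreover, if $\varepsilon_n\to0$ in probability, then $R_n\to0$ in probability.*

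For a random tensor $H$ on $[n]^k$ and a deterministic tensor $f$ on $[0,1]^k$, the proof tracks the quantity
$$e(H,f)=\max_c\max_{\boldsymbol i\in[n]^k}\|H_c(\boldsymbol i)-f_c(u_{\boldsymbol i})\|_P .$$
The maximum includes tuples with repeated indices, so diagonals need no separate treatment. Randomly relabeling the nodes makes $e$ small at the input. The following lemma keeps it small.

**Lemma 1.** *Let $u_1,\dots,u_n$ be i.i.d. uniform. For single-channel $H$ and $f$ as above, of order $\ell$, and every basis operator (1),*
$$e(T_\gamma H,T_\gamma f)\le e(H,f)+2\|f\|_\infty\sqrt{r(m+2r)/n}.$$

Both proofs are in Appendix C.

**Remark 1.** The term $n^{-1/2}$ cannot be improved. If $X(x)=x$ and $\Phi$ returns the mean of the signal, then $\|R_n\|_P=(12n)^{-1/2}$ even when $\varepsilon_n=0$.

### 6.4 Estimates with No Guarantee on the Diagonal

Suppose that only (2) is known, as for the neighborhood smoothing estimator of Zhang et al. (2017) on a Lipschitz graphon. One option is to discard the diagonal. This does not change the law of the loopless random graph.

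**Corollary 1.** *Assume (2), and set the diagonals of $\widehat W$ and $W$ to zero. Then $R_n\to0$ in probability for every IGN.*

Indeed, $W\mathbf 1_{x\ne y}$ is again a graphon. The new $\varepsilon_n$ is almost surely at most the norm in (2), so Theorem 3 applies.

If the diagonals are left as they are, the printed statement holds exactly when the limit does not depend on the diagonal of $W$.

**Proposition 2.** *For any $\Phi$, $W$ and $X$, the following are equivalent.*

*(a) $R_n\to0$ in probability for every sequence of estimates with entries in $[0,1]$ that satisfies (2).*

*(b) $\Phi_c([W',\operatorname{Diag}(X)])=\Phi_c(F)$ almost everywhere, for every graphon $W'$ that agrees with $W$ off the diagonal.*

Thus we also recover the printed statement for every network and input for which it is true. The proof is in Appendix D.

## 7 Conclusion

An IGN copies coordinates, tests them for equality, applies Lipschitz maps and averages. Sampling at distinct points commutes exactly with the first three operations, and with the fourth up to the error of a sample mean. This gives convergence for the full basis and for arbitrary Borel graphons. The argument uses bounded hidden tensors, so extending it to rescaled sparse graphs would require further moment estimates.

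## A Proofs from Section 4

**Proof of Theorem 1.** Fix $\boldsymbol a\in\mathbb N^m$. Choose $\boldsymbol b\in\mathbb N^r$ with distinct entries that do not occur in $\boldsymbol a$. Then $Z_{\boldsymbol b}$ is uniform on $\Omega^r$ and independent of $Z_{\boldsymbol a}$, so (1) reads
$$T_\gamma f(Z_{\boldsymbol a})=\chi(Z_{\boldsymbol a})\,\mathbb E\big[f(Z_{\pi(\boldsymbol a,\boldsymbol b)})\mid Z_{\boldsymbol a}\big].$$
Since $0\le\chi\le1$, Jensen's inequality gives
$$\|T_\gamma f(Z_{\boldsymbol a})\|_P\le\|f(Z_{\pi(\boldsymbol a,\boldsymbol b)})\|_P\le\|f\|_*.$$
The argument also covers unbounded $f$ with $\|f\|_*<\infty$, since the integral then exists almost surely by Fubini's theorem. ∎

**Proof of Proposition 1.** Biases cancel in $Lf-Lg$, so Theorem 1 and the triangle inequality give $\|Lf-Lg\|_*\le\Lambda(L)\|f-g\|_*$. Activations do not increase pointwise differences. Compose these bounds. For the supremum norm, use $\|T_\gamma f\|_\infty\le\|f\|_\infty$ instead of Theorem 1. ∎

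## B Proof from Section 5

**Proof of Theorem 2.** An i.i.d. uniform sequence is almost surely dense in $[0,1]$. Fix such an outcome, or take the grid. Each $x\in(0,1]$ then exceeds $t_1$ for large $n$, and $q_n(x)\to x$.

By continuity, $F_n\to F$ at every point of $(0,1]^2$, including the diagonal. Also $\|F_n\|_\infty\le\|F\|_\infty$. Dominated convergence on the square and on the diagonal gives $\|F_n-F\|_*\to0$. Now apply Proposition 1, noting that $\|g\|_{L_2}\le\sqrt d\,\|g\|_*$ when $g$ has $d$ channels. ∎

## C Proofs from Section 6.3

**Proof of Lemma 1.** Fix $\boldsymbol i\in[n]^m$. The points $u_1,\dots,u_n$ are almost surely distinct, so $\chi(u_{\boldsymbol i})=\chi(\boldsymbol i)$. If this value is $0$, both $T_\gamma H(\boldsymbol i)$ and $T_\gamma f(u_{\boldsymbol i})$ vanish. Otherwise,
$$T_\gamma H(\boldsymbol i)-T_\gamma f(u_{\boldsymbol i})=\frac1{n^r}\sum_{\boldsymbol j\in[n]^r}\Big(H(\pi(\boldsymbol i,\boldsymbol j))-f(u_{\pi(\boldsymbol i,\boldsymbol j)})\Big)+\frac1{n^r}\sum_{\boldsymbol j\in[n]^r}\xi_{\boldsymbol j},$$
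where
$$\xi_{\boldsymbol j}=f(\pi(u_{\boldsymbol i},u_{\boldsymbol j}))-\int_{[0,1]^r}f(\pi(u_{\boldsymbol i},z))\,dz .$$
By the triangle inequality, the first average has $\|\cdot\|_P$ norm at most $e(H,f)$.

For the second, call $(\boldsymbol j,\boldsymbol j')$ *good* if the entries of $\boldsymbol j$ are distinct and occur in neither $\boldsymbol i$ nor $\boldsymbol j'$. For a good pair, $u_{\boldsymbol j}$ is uniform on $[0,1]^r$ and independent of $(u_{\boldsymbol i},u_{\boldsymbol j'})$. Integrating over $u_{\boldsymbol j}$ first gives $\mathbb E\,\xi_{\boldsymbol j}\xi_{\boldsymbol j'}=0$.

In a uniformly chosen pair, each of the $r$ entries of $\boldsymbol j$ equals any given other entry of $(\boldsymbol i,\boldsymbol j,\boldsymbol j')$ with probability $1/n$. So the fraction of pairs that are not good is at most $r(m+2r)/n$. Since $|\xi_{\boldsymbol j}|\le2\|f\|_\infty$,
$$\mathbb E\Big(\frac1{n^r}\sum_{\boldsymbol j}\xi_{\boldsymbol j}\Big)^2\le4\|f\|_\infty^2\,\frac{r(m+2r)}n .$$
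Take the square root and add the two bounds. ∎

**Proof of Theorem 3.**

*Input.* Let $\tau$ be a uniform permutation of $[n]$, independent of everything else. Replace $u_a$ by $u_{\tau(a)}$ and $\widehat W_{ab}$ by $\widehat W_{\tau(a)\tau(b)}$. This leaves $\varepsilon_n$ unchanged, and also $R_n$ because $\Phi_d$ is equivariant. The new points are i.i.d. uniform, whether or not the old ones were sorted.

Each diagonal entry of the new matrix $\widehat W-SW$ is a uniformly chosen diagonal entry of the old one, so its second moment is at most $\mathbb E\varepsilon_n^2$. Likewise, each off-diagonal entry has second moment at most $\frac n{n-1}\mathbb E\varepsilon_n^2$. The signal channels have no error, since $\operatorname{Diag}(SX)=S\operatorname{Diag}(X)$ almost surely. Hence
$$e(\widehat F,F)\le\sqrt2\,\|\varepsilon_n\|_P .$$

*Layers.* Let $H$ and $f$ be corresponding hidden tensors of $\Phi_d(\widehat F)$ and $\Phi_c(F)$. An activation satisfies $e(\sigma H,\sigma f)\le e(H,f)$. In a linear layer from order $\ell$ to order $m$, the biases cancel because $\chi(u_{\boldsymbol i})=\chi(\boldsymbol i)$ almost surely. Lemma 1 and $r\le\ell$ therefore give
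$$e(LH,Lf)\le\Lambda(L)\Big(e(H,f)+2\|f\|_\infty\sqrt{\ell(m+2\ell)/n}\Big).$$
Each $f$ is deterministic and bounded in terms of $\Phi$ and $\|X\|_\infty$. By induction on the layers,
$$e\big(\Phi_d(\widehat F),\Phi_c(F)\big)\le\sqrt2\,\Lambda\|\varepsilon_n\|_P+C'n^{-1/2},$$
where $C'$ depends only on $\Phi$ and $\|X\|_\infty$.

*Output.* With $d$ output channels, $\|R_n\|_P$ is at most $\sqrt d$ times the left side, since an average is at most a maximum. This proves the bound.

Finally, suppose that $\varepsilon_n\to0$ in probability. Replace $\widehat W$ by $SW$ on the event $\{\varepsilon_n>1\}$. The modified estimate has $\|\varepsilon_n\|_P\to0$ by bounded convergence, so its output error tends to zero in probability. That error equals the original $R_n$ outside an event of vanishing probability. ∎

## D Proof from Section 6.4

Nothing in this appendix is used for Theorems 1–3.

**Notation.** Relabel the nodes so that $u_1<\dots<u_n$. For a tensor $H$ on $[n]^k$, let $\overline H(x)=H(\lceil nx\rceil)$, with the ceiling taken coordinatewise and $\lceil0\rceil$ read as $1$. Then $\|\overline H\|_{L_2}=\|H\|_{L_2}$.

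**Lemma 2.** *For every tensor $f$ on $[0,1]^k$, we have $\mathbb E\|Sf\|_{L_2}^2\to\|f\|_{L_2}^2$ and $\mathbb E\|\overline{Sf}-f\|_{L_2}^2\to0$.*

*Proof.* The norm $\|Sf\|_{L_2}$ does not depend on the labeling, so we may compute it with i.i.d. points. All but a fraction at most $k^2/n$ of the tuples have distinct entries. This gives the first limit.

The Glivenko–Cantelli theorem gives $\max_a|u_a-a/n|\to0$ almost surely. For continuous $f$, the second limit follows by uniform continuity and bounded convergence. In general, choose a continuous $g$ with $\|f-g\|_{L_2}\le\delta$. The triangle inequality and the first limit for $f-g$ give $\limsup_n(\mathbb E\|\overline{Sf}-f\|_{L_2}^2)^{1/2}\le2\delta$. Let $\delta\to0$. ∎

**Lemma 3.** *For a discrete input $H$ and an input $G$ on $[0,1]^2$,*
$$\|\overline{\Phi_d(H)}-\Phi_c(G)\|_*\le\Lambda\|\overline H-G\|_*+Cn^{-1/2},$$
*where $C$ depends only on $\Phi$ and an upper bound for $\|H\|_\infty$.*

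*Proof.* Let $K$ be a discrete hidden tensor. By (1), $\overline{T_\gamma K}(x)$ and $T_\gamma\overline K(x)$ are the same integral $\int\overline K(\pi(x,z))\,dz$, multiplied by $\chi(\lceil nx\rceil)$ and by $\chi(x)$ respectively.

At $x=Z_{\boldsymbol a}$, these factors differ only if two unequal coordinates fall in the same cell. This has probability at most $m^2/n$. Hence
$$\|\overline{T_\gamma K}-T_\gamma\overline K\|_*\le m\|K\|_\infty/\sqrt n .$$
In the same way, $\|\overline\chi-\chi\|_*\le m/\sqrt n$ for a bias term. Activations commute with the bar. Theorem 1 and induction on the layers give the claim. ∎

**Proof of Proposition 2.**

*(b) implies (a).* For each outcome, let $W'$ equal $W$ off the diagonal and $\overline{\widehat W}$ on it. This is a graphon. Put $G=[W',\operatorname{Diag}(X)]$, and consider the partition-norm of $\overline{\widehat F}-G$.

- In the first channel, the diagonal component is zero. The other component is at most $\|\widehat W-SW\|_{L_2}+\|\overline{SW}-W\|_{L_2}$.
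- In a signal channel, the diagonal component is at most $\|\overline{SX}-X\|_{L_2}$. The other component is at most $\|X\|_\infty/\sqrt n$.

All of these tend to zero in probability, by (2) and Lemma 2. By (b), $\Phi_c(G)=\Phi_c(F)$ almost everywhere, so
$$R_n\le\big\|\overline{\Phi_d(\widehat F)}-\Phi_c(G)\big\|_{L_2}+\big\|\Phi_c(F)-\overline{S\Phi_c(F)}\big\|_{L_2}.$$
The first term tends to zero in probability by Lemma 3, and the second by Lemma 2.

*(a) implies (b).* Given $W'$, the estimate $\widehat W=SW'$ almost surely differs from $SW$ only on the diagonal, so it satisfies (2). Let $g=\Phi_c([W',\operatorname{Diag}(X)])-\Phi_c(F)$. By (a) and by Theorem 3 applied to $W'$, we have $\|Sg\|_{L_2}\to0$ in probability. Since $g$ is bounded, $\mathbb E\|Sg\|_{L_2}^2\to0$. Lemma 2 now gives $g=0$ almost everywhere. ∎
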